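# A SHORT PROOF OF TSYBAKOV'S THEOREM ON AGGREGATION OF CLASSIFIERS

Claude

*Autonomous unpublished manuscript*

Tsybakov (2004) showed that a pretesting rule, applied to empirical risk minimizers over nested nets, adapts to both the margin and the complexity of a classification problem. We give a short self-contained proof, for the same classifier and with the same rate. One deviation inequality for sets, derived from $e^x\le 1+x+x^2$ and the union bound, controls risks and distances together. The rest is a deterministic comparison of four sets. The argument also yields an exponential deviation bound, which contains the optimal rate for a known class as a special case.

*Key words and phrases.* Classification, aggregation, pretesting, margin, entropy with bracketing, chaining.

## 1. Introduction

Consider a sample $(X_1,Y_1),\dots,(X_n,Y_n)$ of independent copies of a pair $(X,Y)$ with law $\pi$ on $\mathbf R^d\times\{0,1\}$. Write $P_X$ for the law of $X$ and $\eta(x)=P(Y=1\mid X=x)$. We identify a Borel set $G$ with the rule that predicts $1$ on $G$ and $0$ elsewhere. Its risk and empirical risk are
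$$
R(G)=P\big(Y\ne I(X\in G)\big),\qquad R_n(G)=\frac1n\sum_{i=1}^n I\big(Y_i\ne I(X_i\in G)\big).
$$
The risk is smallest at $G^*=\{x:\eta(x)\ge1/2\}$, and the excess risk is
$$
d(G,G^*)=R(G)-R(G^*)=\int_{G\triangle G^*}|2\eta-1|\,dP_X. \tag{1}
$$
We also use the pseudodistances
$$
d_\triangle(G,G')=P_X(G\triangle G'),\qquad d_{\triangle,e}(G,G')=\frac1n\sum_{i=1}^nI(X_i\in G\triangle G').
$$
By (1), $0\le d(G,G^*)\le d_\triangle(G,G^*)\le1$.

For a margin parameter $\kappa\ge1$ and a complexity $0<\rho<1$, both defined below, the optimal rate for the excess risk is $n^{-\kappa/(2\kappa+\rho-1)}$ [Mammen and Tsybakov (1999), Tsybakov (2004)]. Theorem 3 of Tsybakov (2004) states that a classifier selected by pretesting attains this rate, up to a logarithmic factor, without knowing $\kappa$ or $\rho$. Its proof uses a separate theorem on empirical risk minimization (ERM) and eleven lemmas, five of which rest on empirical process results from van de Geer (2000). Adaptive rates were later obtained for other classifiers, by local Rademacher complexities [Koltchinskii (2006)] and by sample splitting [Blanchard and Massart (2006), Lecué (2007)].

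The purpose of this note is to prove the original theorem from first principles. Sections 2 and 3 give the assumptions and results, and Section 4 compares the argument with earlier ones. The proof occupies Sections 5 and 6 and the Appendix. It uses no result from the references.

## 2. Margin and complexity

Given a probability measure $\mu$, a *$\delta$-bracket* is a pair of measurable sets $U\subseteq V$ with $\mu(V\setminus U)\le\delta$. It *covers* every set lying between its *endpoints* $U$ and $V$.

DEFINITION 1. A nonrandom class of sets has *complexity bound* $\rho$, with constant $A$, if for every $0<\delta\le1$ it can be covered by at most $\exp(A\delta^{-\rho})$ $\delta$-brackets. For subsets of $\mathbf R^d$ the underlying measure is $P_X$.

Let $\mathcal G_1,\dots,\mathcal G_N$ be classes of candidate sets and $\mathcal N_1,\dots,\mathcal N_N$ nonempty approximating classes. Let $\mathcal P_j$ be a class of distributions $\pi$ for which $G^*\in\mathcal G_j$. The assumptions are those of Tsybakov (2004), and the constants in them do not depend on $n$ or $\pi$.

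**(A1) Assumption on the margin.** For some $\kappa\ge1$, $c_0>0$ and $0<\varepsilon_0\le1$, every $\pi\in\mathcal P_j$ satisfies
$$
d(G,G^*)\ge c_0\,d_\triangle^\kappa(G,G^*)\qquad\text{whenever } d_\triangle(G,G^*)\le\varepsilon_0 .
$$
If $\varepsilon_0<1$, then in addition $\sup_{\pi\in\mathcal P_j}P(|\eta(X)-1/2|\le t)\to0$ as $t\to0$.

If $\varepsilon_0<1$, fix $t_0\in(0,1]$ at which this supremum is at most $\varepsilon_0/2$. If $\varepsilon_0=1$, set $t_0=1$. These constants enter our bounds only through
$$
c=\min(c_0,\ t_0\varepsilon_0)\in(0,1].
$$

**(A2) Assumption on the complexities.** Both $\mathcal G_k$ and $\mathcal N_k$ have complexity bound $\rho_k$, with constant $A$, where
$$
0<\rho_{\min}\le\rho_1\le\dots\le\rho_N\le\rho_{\max}<1.
$$

We abbreviate
$$
\varepsilon_{nk}=n^{-1/(1+\rho_k)},\qquad \gamma_k=\frac{1-\rho_k}{2},\qquad \theta_k=\frac{\kappa}{2\kappa+\rho_k-1}<1 .
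$$

**(A3) Assumption on the nets.** We have $\mathcal N_1\subseteq\dots\subseteq\mathcal N_N$. For some $a>0$ and each $k$, every member of $\mathcal G_k$ is within $a\varepsilon_{nk}$ of a member of $\mathcal N_k$, in $d_\triangle$ or in $d_{\triangle,e}$.

A net may depend on the data. In that case (A2) means that $\mathcal N_k$ lies in a nonrandom class $\mathcal C_k$ with the stated bound. Some such convention is necessary, since otherwise the set $\{X_i:Y_i=1\}$ could be added to every net. For a nonrandom net we take $\mathcal C_k=\mathcal N_k$.

## 3. Aggregation

Let $G_{nk}$ minimize $R_n$ over $\mathcal N_k$, with ties broken in any measurable way. For $L>0$ put
$$
T_{nk}(G,G')=L\max\Big\{\varepsilon_{nk},\ n^{-1/2}d_{\triangle,e}^{\gamma_k}(G,G')\Big\}. \tag{2}
$$
An index $j$ is *admissible* if for every $k\ge j$ there is a set $G\in\mathcal N_j$ with
$$
|R_n(G)-R_n(G_{nk})|\le T_{nk}(G,G_{nk}).
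$$
The index $N$ is always admissible. Let $\hat\jmath$ be the least admissible index and $G_n^*=G_{n\hat\jmath}$. Tsybakov's classifier corresponds to $L=\log^2n$.

THEOREM 1 [Tsybakov (2004), Theorem 3]. *Assume* (A1)–(A3). *Let $L=\log^2n$ and $N=O(n^\beta)$ for some $\beta>0$. Then, for all $n>1$ and $j=1,\dots,N$,*
$$
\sup_{\pi\in\mathcal P_j}E\,d(G_n^*,G^*)\le C\Big(\frac{\log^4n}{n}\Big)^{\kappa/(2\kappa+\rho_j-1)},
$$
*where $C$ depends only on $A,a,c,\rho_{\min},\rho_{\max}$ and the bound on $N$.*

We deduce it from the following inequality.

THEOREM 2. *Assume* (A1)–(A3). *There are $C_1,c_1>0$, depending only on $A,a,\rho_{\min},\rho_{\max}$, such that for all $n,N\ge1$, $L>0$, $j\le N$ and $\pi\in\mathcal P_j$,*
$$
P\bigg(d(G_n^*,G^*)>\frac{16}{c}\Big(\frac{L^2}{n}\Big)^{\theta_j}\bigg)\le C_1Ne^{-c_1L}. \tag{3}
$$

REMARKS. (i) For $N=1$ the classifier is the empirical risk minimizer $G_{n1}$, whatever the value of $L$. Integrating the tail bound (3) then gives $E\,d(G_{n1},G^*)=O(n^{-\theta_1})$, with no logarithm. This is Theorem 1 of Tsybakov (2004).

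(ii) Without (A1), inequality (3) holds with $2L/\sqrt n$ in place of $16c^{-1}(L^2/n)^{\theta_j}$. To see this, stop the proof at (9) and use $T_{nj}\le L/\sqrt n$. Propositions 2 and 3 of Tsybakov (2004) follow.

(iii) In the proof, $c_1$ does not depend on $A$, and $C_1$ is at most a multiple of $e^{8A}$. Replacing $A$ by $A+\log N$ therefore costs only a factor $N^8$ in (3). Hence Theorem 1 also covers arbitrary data-dependent nets that satisfy (A3) and $\mathcal N_k\subseteq\mathcal G_1\cup\dots\cup\mathcal G_k$.

## 4. Discussion

The outline of the proof is Tsybakov's, and it belongs to the tradition of Lepski (1990). One shows that the true index $j$ is admissible, and then uses a set $H$ that passes the test of $\hat\jmath$ against $j$. Two changes make it short.

The first concerns the second step. The original proof bounds the expected risk of $G_{nj}$, then that of $H$, then the expected threshold, and finally the risk of $G_n^*$. We consider instead the largest threshold $D$ between any two of four sets: these three and a net point near $G^*$. All four have excess risk at most $2D$. By the margin condition they are close to each other, and this bounds $D$ in turn. Only one inequality has to be solved, and no prior result on ERM is needed.

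The second change is to write both risk differences and distances in terms of the sets on which one classifier errs and another does not. A single inequality for such sets replaces the five empirical process lemmas of the original proof.

Other treatments known to us analyze different selection rules, and some of them remove the logarithmic factor. The comparison and penalization methods in Boucheron, Bousquet and Lugosi (2005), Koltchinskii (2006) and Arlot and Bartlett (2011) apply much more generally and rely on Talagrand's concentration inequality. Like Bartlett (2008), they reason deterministically on a favorable event, as we do. The hold-out argument of Blanchard and Massart (2006) has a very short selection step. To give the adaptive rate, however, it needs the optimal rate for ERM as an input, as does Lecué (2007). Massart and Nédélec (2006) prove that rate by combining Talagrand's inequality for a weighted process with a maximal inequality under bracketing. Zhivotovskiy (2017) treats a single class with Bernstein's inequality and brackets at one scale. Inserting Definition 1 into his Lemma 4 gives the exponent $\kappa/(2\kappa+\kappa\rho-1)$, which is optimal only for $\kappa=1$.

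We claim no novelty for the type of inequality proved in the Appendix [see Alexander (1987) and van de Geer (2000), Chapter 5]. Chaining with brackets of sets goes back to Dudley (1978), and a closely related bound in expectation is Lemma A.4 of Massart and Nédélec (2006). Our proof is brief because the chain for a set $S$ ends at the empty set as soon as its scale reaches $\pi(S)$. One union bound then serves sets of all sizes, with no separate peeling step and no concentration inequality for suprema.

## 5. Proofs of the theorems

Write $x\vee y=\max(x,y)$ and $\tau_k=L\varepsilon_{nk}/2$. Then $\tau_1\le\dots\le\tau_N$ and $\tau_k\le T_{nk}/2$. If $2\le L\le\sqrt n$, then also $\varepsilon_{nk}\le\tau_k\le1$. The following lemma is proved in Section 6.

LEMMA 1. *Assume* (A2) *and let $2\le L\le\sqrt n$. Outside an event of probability at most $C_1Ne^{-c_1L}$, for all $k$ and all $G,G'\in\mathcal N_k\cup\{G^*\}$,*
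$$
d_\triangle(G,G')\le\tau_k\vee2d_{\triangle,e}(G,G'),\qquad d_{\triangle,e}(G,G')\le\tfrac32\big(\tau_k\vee d_\triangle(G,G')\big), \tag{4}
$$
$$
\big|[R_n(G)-R_n(G')]-[R(G)-R(G')]\big|\le\tfrac12T_{nk}(G,G'). \tag{5}
$$
*Here $C_1,c_1>0$ depend only on $A,\rho_{\min},\rho_{\max}$.*

PROOF OF THEOREM 2. First note that (A1) implies
$$
d(G,G^*)\ge c\,d_\triangle^\kappa(G,G^*)\qquad\text{for all }G. \tag{6}
$$
Indeed, if $d_\triangle(G,G^*)>\varepsilon_0$, then $|2\eta-1|>2t_0$ on a part of $G\triangle G^*$ of measure at least $\varepsilon_0/2$, so (1) gives $d(G,G^*)\ge t_0\varepsilon_0\ge c$.

We may assume $2\vee4a\le L\le\sqrt n$. For larger $L$ the event in (3) is empty, and for smaller $L$ it suffices to enlarge $C_1$. From now on we work on the event where (4) and (5) hold.

Let $G^\circ\in\mathcal N_j$ be an approximation of $G^*$ given by (A3). We have $2a\varepsilon_{nj}\le\tau_j$. Using (4) if the net is for $d_{\triangle,e}$, we get
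$$
d(G^\circ,G^*)\le d_\triangle(G^\circ,G^*)\le\tau_j. \tag{7}
$$

*Step* 1: *the index $j$ is admissible.* Let $k\ge j$. Then $G^\circ\in\mathcal N_k$, and $R(G^\circ)-R(G_{nk})\le\tau_j\le\tau_k$ by (7). Hence, by (5),
$$
0\le R_n(G^\circ)-R_n(G_{nk})\le\tau_k+\tfrac12T_{nk}(G^\circ,G_{nk})\le T_{nk}(G^\circ,G_{nk}).
$$
Thus $\hat\jmath\le j$.

*Step* 2: *four sets.* Since $\hat\jmath$ is admissible and $j\ge\hat\jmath$, there is a set $H\in\mathcal N_{\hat\jmath}$ such that
$$
R_n(G_n^*)\le R_n(H)\le R_n(G_{nj})+T_{nj}(H,G_{nj}). \tag{8}
$$
Put
$$
\mathcal Q=\{G_n^*,H,G_{nj},G^\circ\}\subseteq\mathcal N_j,\qquad D=\max_{G,G'\in\mathcal Q}T_{nj}(G,G').
$$
By (8) and $R_n(G_{nj})\le R_n(G^\circ)$, every $G\in\mathcal Q$ has $R_n(G)\le R_n(G^\circ)+D$. So (5) and (7) give
$$
d(G,G^*)\le D+\tfrac12D+\tau_j\le2D\qquad\text{for all }G\in\mathcal Q. \tag{9}
$$

Define $r>0$ by $cr^\kappa=2D$. By (6) and (9), all four sets are within $r$ of $G^*$ in $d_\triangle$, and hence within $2r$ of each other. Also $r\ge\tau_j\ge\varepsilon_{nj}$, because $r^\kappa\ge2D\ge\tau_j\ge\tau_j^\kappa$. By (4), their mutual empirical distances are at most $3r$. The definition (2) now yields
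$$
cr^\kappa=2D\le2Ln^{-1/2}(3r)^{\gamma_j}\le4Ln^{-1/2}r^{\gamma_j}.
$$
Solving for $r$, and using $\kappa/(\kappa-\gamma_j)=2\theta_j\le2$ and $c\le1$, we conclude that
$$
d(G_n^*,G^*)\le cr^\kappa\le c\Big(\frac{4L}{c\sqrt n}\Big)^{2\theta_j}\le\frac{16}{c}\Big(\frac{L^2}{n}\Big)^{\theta_j}.\qquad\square
$$

PROOF OF THEOREM 1. Since $d(G_n^*,G^*)\le1$, inequality (3) with $L=\log^2n$ gives
$$
E\,d(G_n^*,G^*)\le\frac{16}{c}\Big(\frac{\log^4n}{n}\Big)^{\theta_j}+C_1Ne^{-c_1\log^2n}.
$$
The last term is $O(1/n)$ because $N=O(n^\beta)$, while $(n^{-1}\log^4n)^{\theta_j}\ge n^{-1}\log^42$ for all $n\ge2$. $\square$

## 6. Proof of Lemma 1

The observations on which $G$ errs and $G'$ does not form the set
$$
S(G,G')=\big((G\setminus G')\times\{0\}\big)\cup\big((G'\setminus G)\times\{1\}\big).
$$
With $S=S(G,G')$ and $S'=S(G',G)$ we have
$$
R(G)-R(G')=\pi(S)-\pi(S'),\qquad d_\triangle(G,G')=\pi(S)+\pi(S'). \tag{10}
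$$
The same identities hold for $R_n$, $d_{\triangle,e}$ and the empirical measure $\pi_n$ of the sample.

Fix $k$ and let $\mathcal S_k=\{S(G,G'):G,G'\in\mathcal C_k\cup\{G^*\}\}$. Suppose that $U\subseteq G\subseteq V$ and $U'\subseteq G'\subseteq V'$ for two $(\delta/2)$-brackets. Then $S(G,G')$ lies between
$$
\big((U\setminus V')\times\{0\}\big)\cup\big((U'\setminus V)\times\{1\}\big)\quad\text{and}\quad\big((V\setminus U')\times\{0\}\big)\cup\big((V'\setminus U)\times\{1\}\big).
$$
These sets differ only where $x\in(V\setminus U)\cup(V'\setminus U')$, so they form a $\delta$-bracket for $\pi$. Allowing one extra bracket for $G^*$, we see that for $0<\delta\le1$ the class $\mathcal S_k$ is covered by at most
$$
\big(1+\exp(2A\delta^{-\rho_k})\big)^2\le\exp\big((4A+2)\delta^{-\rho_k}\big)
$$
such brackets.

Apply Lemma 2 of the Appendix to each $\mathcal S_k$, with $\tau=\tau_k$ and $A_0=4A+2$. Since $n\tau_k^{1+\rho_k}=(L/2)^{1+\rho_k}\ge L/2$, the $N$ exceptional events have total probability at most $C_1Ne^{-c_1L}$, where
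$$
C_1=\frac{18e^{8A+4}}{1-2^{-\rho_{\min}}},\qquad c_1=2^{-15}\big(2^{(1-\rho_{\max})/2}-1\big)^2 .
$$

Suppose that none of them occurs. Take $G,G'\in\mathcal N_k\cup\{G^*\}$ and write
$$
t=d_\triangle(G,G'),\qquad t_e=d_{\triangle,e}(G,G'),\qquad \varphi(u)=\tau_k^{1-\gamma_k}(u\vee\tau_k)^{\gamma_k}.
$$
By (10) and Lemma 2, both $|t_e-t|$ and the left side of (5) are at most $\varphi(t)/2$. As $\varphi(t)\le t\vee\tau_k$, we obtain (4). Next, $\tau_k^{1-\gamma_k}=(L/2)^{1-\gamma_k}n^{-1/2}\le L/(2\sqrt n)$, so (4) gives
$$
\varphi(t)\le2\varphi(t_e)=2\max\big\{\tau_k,\ \tau_k^{1-\gamma_k}t_e^{\gamma_k}\big\}\le T_{nk}(G,G').
$$
This proves (5). $\square$

## APPENDIX

Here $\pi$ is any probability measure, $\pi_n$ is the empirical measure of $n$ independent observations from $\pi$, and $\nu=\pi_n-\pi$.

We need one Bernstein-type bound. If $\pi(B\triangle B')\le3\delta$ and $0<h\le\delta$, then
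$$
P\big(|\nu(B)-\nu(B')|>h\big)\le2\exp\Big(-\frac{nh^2}{12\delta}\Big). \tag{11}
$$
To check it, let $f=I_B-I_{B'}$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives $Ee^{\lambda(f-Ef)}\le e^{3\delta\lambda^2}$ for $|\lambda|\le1$. Independence and Markov's inequality with $\lambda=\pm h/(6\delta)$ then yield (11).

LEMMA 2. *Let $\mathcal S$ have complexity bound $\rho\in(0,1)$ for $\pi$, with constant $A_0$. Let $0<\tau\le1$, and put*
$$
\gamma=(1-\rho)/2,\qquad q=2^\gamma-1,\qquad y=2^{-14}q^2n\tau^{1+\rho}-2A_0 .
$$
*Outside an event of probability at most $18e^{-y}/(1-2^{-\rho})$,*
$$
|\nu(S)|\le\tfrac14\,\tau^{1-\gamma}\big(\pi(S)\vee\tau\big)^\gamma\qquad\text{for all }S\in\mathcal S.
$$

PROOF. We may assume $y\ge1$, since otherwise the probability bound exceeds $1$. For $i\ge0$ put
$$
\delta_i=2^i\tau/8,\qquad h_i=q\,2^{i\gamma}\tau/32\le\delta_i .
$$
Cover $\mathcal S$ by at most $\exp(A_0\delta_i^{-\rho})$ $\delta_i$-brackets; when $\delta_i>1$, the trivial bracket suffices. Let $\mathcal B_i$ consist of their endpoints and the empty set.

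For $\delta_i\le1$, call $(B,B')\in\mathcal B_i\times\mathcal B_{i+1}$ a *link of level $i$* if $\pi(B\triangle B')\le3\delta_i$. Call the link *bad* if $|\nu(B)-\nu(B')|>h_i$. There are at most $9\exp(2A_0\delta_i^{-\rho})$ links of level $i$, and
$$
\frac{nh_i^2}{12\delta_i}=\frac{q^2n\tau\,2^{-i\rho}}{1536}\ge2^{-14}q^2n\tau^{1+\rho}\delta_i^{-\rho}.
$$
By (11), the probability that some link is bad is at most
$$
18\sum_{i:\,\delta_i\le1}\exp(-y\delta_i^{-\rho})\le18e^{-y}\sum_{i:\,\delta_i\le1}\delta_i^\rho\le\frac{18e^{-y}}{1-2^{-\rho}},
$$
where we used $e^{-yz}\le e^{-y}/z$ for $y,z\ge1$.

Suppose that no link is bad. Fix $S\in\mathcal S$, put $t=\pi(S)\vee\tau$, and let $m$ be the least index with $\delta_m\ge t$. Then $m\ge3$ and $\delta_{m-1}<t\le1$, so that $2^m<16t/\tau$. Let $U\subseteq S\subseteq V$ be one of the chosen $\delta_0$-brackets. Take for $B_0$ either $U$ or $V$. For $0<i<m$, take for $B_i$ an endpoint of a chosen $\delta_i$-bracket covering $S$. Finally, set $B_m=\varnothing$.

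We have $\pi(B_i\triangle S)\le\delta_i$ for every $i\le m$, so $(B_i,B_{i+1})$ is a link of level $i$ for each $i<m$. Since $\nu(B_m)=0$ and $16^\gamma\le4$,
$$
|\nu(B_0)|\le\sum_{i<m}h_i=\frac{\tau}{32}\,(2^{m\gamma}-1)\le\tfrac18\tau^{1-\gamma}t^\gamma .
$$
This bounds both $|\nu(U)|$ and $|\nu(V)|$. The lemma follows, because
$$
\nu(U)-\delta_0\le\nu(S)\le\nu(V)+\delta_0\qquad\text{and}\qquad\delta_0=\tau/8\le\tfrac18\tau^{1-\gamma}t^\gamma.\qquad\square
$$
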